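# An inexact proximal point method of optimal order for convex generalized fractional programs under Hölder growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the largest of finitely many ratios when the parametric subproblems are convex. Strodiot, Crouzeix, Ferland and Nguyen proved that their inexact proximal method is superlinear, provided that a quadratic growth condition holds and that the iterates converge. We give a rule for the proximal parameter that removes both provisos when the denominators are Lipschitz and bounded away from zero. If the problem has a solution, the iterates then converge with finite length and the values converge Q-superlinearly. Under growth with exponent $\theta\ge1$, which the method need not know, the Q-order is at least $1+1/\theta$, hence $3/2$ under quadratic growth. Neither uniqueness nor smoothness is required. We also prove that this order is optimal in the worst case among deterministic methods that learn the numerators only by solving regularized Dinkelbach subproblems and examining the data locally at their solutions. All rates are per subproblem; inner bundle iterations are not counted.

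**Keywords** Fractional programming · Dinkelbach algorithms · Proximal point methods · Order of convergence · Lower bounds

**AMS Classification** 90C32 · 90C25 · 90C60

## 1 Introduction

A generalized fractional program has the form

$$(P)\qquad \lambda^*=\inf_{x\in X}\lambda(x),\qquad \lambda(x)=\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)}.$$

Here $X\subseteq\mathbb R^n$ is nonempty, closed and convex, the functions $f_i,g_i$ are continuous on $X$, and $g_i>0$. The solution set $X^*$ may be empty or unbounded. Dinkelbach-type methods approach $(P)$ through the functions

$$F(x,w,\lambda)=\max_{1\le i\le p}\frac{f_i(x)-\lambda g_i(x)}{w_i},\qquad w>0. \tag{1}$$

We write $F(x,\lambda)$ when all $w_i=1$.

Crouzeix, Ferland and Schaible [6,7] set $\lambda_k=\lambda(x^k)$ and take for $x^{k+1}$ a minimizer of $F(\cdot,w^k,\lambda_k)$. With $w_i^k=g_i(x^k)$, the values converge superlinearly if $X$ is compact and the iterates converge. Borde and Crouzeix [4] obtained order at least $(1+\sqrt5)/2$ under regularity conditions near the solution. Quadratic convergence at a sharp unique solution goes back to the differential correction algorithm [3].

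To handle multiple solutions, Gugat [10] and Roubi [15] added the term $\|x-x^k\|^2/(2\alpha_k)$ to the subproblem. Strodiot et al. [16] made this scheme implementable with a bundle method. Their main rate result [16, Theorem 2.4] gives superlinear convergence of $\{\lambda_k\}$ when $\alpha_k\to\infty$, $F(\cdot,\lambda^*)$ grows quadratically away from $X^*$, and $\{x^k\}$ converges to a solution. The last property has to be assumed, because their theorem on the iterates requires bounded $\alpha_k$. No order is obtained. The approach has been developed further [1,2], but for these methods we know of no superlinear result without a growth condition, and of no determination of the attainable order.

More is known for a single ratio. Chen, Zheng and Xia [5] accelerate Dinkelbach's method, and Wang, Chen and Xia [17] determine minimax rates in terms of the smoothness of the parametric value function. They use the concavity of that function, which is lost when $p\ge2$.

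In this paper we keep the subproblems, the weights and the stopping test of [16], and we specify $\alpha_k$. Our rule balances the slope of the proximal term against the decrease predicted by the model. We obtain three results for problems with convex subproblems.

1. If the iterates converge and the balancing parameters are bounded, the values converge Q-superlinearly, without any growth condition (Theorem 2.1).
2. If $X^*\neq\emptyset$ and the denominators are Lipschitz and bounded away from zero, our update keeps these parameters bounded and the iterates do converge. Growth with exponent $\theta$ then gives Q-order at least $1+1/\theta$ (Theorem 2.2).
3. No deterministic method based on regularized minimization of (1), in the sense of Definition 4.1, guarantees a higher order under these assumptions. This holds already for $n=p=2$ and exact subproblem solutions (Theorem 4.1).

For a unique solution and exact unregularized steps, the exponent $1+1/\theta$ can be extracted from the estimates of [7]. Theorem 2.2 reaches it with inexact steps and an arbitrary nonempty solution set. Theorem 4.1 shows in particular that the order of [4] is out of reach for these methods under quadratic growth alone.

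Several tools are borrowed. Choosing a proximal parameter through a two-sided condition on the resulting step follows Monteiro and Svaiter [13], whose condition is different. Finite length is deduced from the theorem on self-contracted curves in [8]; relaxations of that notion are studied in [9]. The lower bound uses a resisting oracle in the manner of Nemirovski and Yudin [14], as does [17].

Section 2 presents the method and its convergence analysis. Section 3 explains how the steps are computed, and Sect. 4 contains the lower bound. Some open questions are collected in Sect. 5.

## 2 A balanced inexact proximal point method

Throughout, $x^0\in X$ is given, and each $f_i-\lambda g_i$ is convex on $X$ for every real $\lambda$ with $\lambda^*\le\lambda\le\lambda(x^0)$. Let $X_0=\{x\in X\mid\lambda(x)\le\lambda(x^0)\}$. For $x^k\in X_0$ we put

$$\lambda_k=\lambda(x^k),\qquad w_i^k=g_i(x^k),\qquad F^k=F(\cdot,w^k,\lambda_k).$$

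Then $F^k$ is convex and $F^k(x^k)=0$. Moreover, $x^k\in X^*$ if and only if $F^k\ge0$ on $X$. We fix $c\in[1/2,1)$. The following test is the one that defines strong $c$-approximations in [16].

**Definition 2.1** A move from $x^k$ to $x^{k+1}\ne x^k$ is a *strong step* with parameter $\alpha_k>0$ if, for some continuous convex $\varphi^k\le F^k$ on $X$, the point $x^{k+1}$ solves

$$(AP_k)\qquad \min_{x\in X}\Big\{\varphi^k(x)+\frac1{2\alpha_k}\|x-x^k\|^2\Big\}$$

and

$$F^k(x^{k+1})-\varphi^k(x^{k+1})\le\frac{1-c}{\alpha_k}\|x^{k+1}-x^k\|^2. \tag{2}$$

Let $r_k=\|x^{k+1}-x^k\|$, and let $t_k=-\varphi^k(x^{k+1})$ be the predicted decrease. The optimality condition of $(AP_k)$ gives

$$F^k(x)\ge\varphi^k(x)\ge-t_k-\alpha_k^{-1}\langle x^{k+1}-x^k,x-x^{k+1}\rangle\qquad\forall x\in X. \tag{3}$$

Taking $x=x^k$ shows that $t_k\ge r_k^2/\alpha_k>0$.

**Definition 2.2** Let $\beta>0$. The step is *$\beta$-balanced* if

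$$\beta\le b_k\le2\beta,\qquad\text{where } b_k=\frac{r_k}{\alpha_kt_k}. \tag{4}$$

Note that $r_k^2/\alpha_k=t_kb_kr_k$, so that $b_kr_k\le1$. We show in Sect. 3 that $\beta$-balanced strong steps exist for every $\beta$ whenever $x^k\notin X^*$. For the analysis we set

$$\delta_k=\lambda_k-\lambda_{k+1},\qquad G_k=\max_i\frac{g_i(x^{k+1})}{g_i(x^k)},\qquad m_k(x)=\min_i\frac{g_i(x)}{g_i(x^k)}.$$

When $X^*\ne\emptyset$, we also set $e_k=\lambda_k-\lambda^*$ and $d_k=\operatorname{dist}(x^k,X^*)$.

**Lemma 2.1** *Every strong step satisfies*

$$\delta_kG_k\ge t_k\big(1-(1-c)b_kr_k\big)\ge ct_k>0. \tag{5}$$

*Furthermore, for all $x\in X$ with $\lambda(x)\le\lambda_k$,*

$$(\lambda_k-\lambda(x))\,m_k(x)\le t_k+\alpha_k^{-1}\langle x^{k+1}-x^k,x-x^{k+1}\rangle, \tag{6}$$

$$(\lambda_k-\lambda(x))\,m_k(x)\big(1-(1-c)b_kr_k\big)\le\delta_kG_k\big(1-b_kr_k+b_k\|x-x^k\|\big). \tag{7}$$

*Proof* By (2), $F^k(x^{k+1})\le-t_k(1-(1-c)b_kr_k)\le-ct_k<0$, and so $\delta_k>0$. An index attaining the maximum in $\lambda(x^{k+1})$ gives $F^k(x^{k+1})\ge-\delta_kG_k$. This proves (5).

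Since $f_i(x)\le\lambda(x)g_i(x)$ for all $i$, we have $F^k(x)\le-(\lambda_k-\lambda(x))m_k(x)$. Hence (6) follows from (3). The inner product in (6) is at most $r_k\|x-x^k\|-r_k^2$. The right-hand side of (6) is therefore at most $t_k(1-b_kr_k+b_k\|x-x^k\|)$, and (5) yields (7). □

In particular, strong steps decrease $\lambda_k$ strictly and remain in $X_0$. Our first theorem dispenses with the growth condition of [16, Theorem 2.4] and uses only the standing assumptions.

**Theorem 2.1** *Let $\{x^k\}$ be an infinite sequence of strong steps with $\{b_k\}$ bounded, for instance $\beta$-balanced steps with a fixed $\beta$. If $x^k\to x^*$, then $x^*\in X^*$ and $e_{k+1}/e_k\to0$.*

*Proof* By continuity, $r_k\to0$, $\delta_k\to0$ and $G_k\to1$. Suppose that $\lambda(x)<\lambda(x^*)$ for some $x\in X$. Then the left-hand side of (7) has a positive limit, while the right-hand side tends to zero. Hence $x^*\in X^*$. With $x=x^*$, (7) reads $e_k(1+o(1))\le\delta_k(1+o(1))$. Since $\delta_k=e_k-e_{k+1}\le e_k$, the claim follows. □

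To prove that the iterates converge, we need an assumption on the denominators:

$(L)$ there is $L\ge0$ such that $|g_i(x)-g_i(x')|\le L\,g_i(x')\|x-x'\|$ for all $x,x'\in X_0$ and all $i$.

It holds if the $g_i$ are Lipschitz and bounded away from zero on $X_0$. This is automatic for affine $g_i$ on a polyhedron, and for locally Lipschitz $g_i$ when $X_0$ is compact. Under $(L)$,

$$G_k\le1+Lr_k,\qquad m_k(x)\ge1-L\|x-x^k\|\quad\forall x\in X_0. \tag{8}$$

The algorithm does not use the value of $L$.

**Algorithm 2.1**

0. Take $x^0\in X$, $c\in[1/2,1)$ and $\beta_0>0$. Put $k=0$.
1. If $x^k\in X^*$, stop. Otherwise obtain $x^{k+1}$ by a $\beta_k$-balanced strong step.
2. Put
$$\beta_{k+1}=\beta_0+\sum_{j=0}^kr_j+4\max_{0\le j\le k}\frac{\max\{G_j-1,0\}}{r_j}, \tag{9}$$
replace $k$ by $k+1$, and return to 1.

We suppose from here on that the algorithm does not stop. A solution of $(P)$ need not minimize $F^k$, so the usual Fejér argument does not apply. We replace it by the following result. A finite sequence $Z^0,\dots,Z^J$ is called *self-contracted* if $\|Z^{k+1}-Z^m\|\le\|Z^k-Z^m\|$ whenever $k<m$.

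**Lemma 2.2** ([8, Theorem 3.3], applied to a piecewise constant curve) *For each dimension $d$ there is $\Gamma_d>0$ such that every self-contracted sequence in $\mathbb R^d$ satisfies*

$$\sum_{k<J}\|Z^{k+1}-Z^k\|\le\Gamma_d\operatorname{diam}\{Z^0,\dots,Z^J\}.$$

**Lemma 2.3** *Assume $(L)$, and let $\{x^k\}$ be generated by Algorithm 2.1. If some $\bar x\in X$ satisfies $\lambda(\bar x)\le\lambda_k$ for all $k$, then $\sum_kr_k<\infty$ and $\{\beta_k\}$ is bounded.*

*Proof* Let $x\in X$ with $\lambda(x)\le\lambda_{k+1}$. By (8), $1/G_k\ge1-Lr_k$. Hence (5) and (8) give

$$\delta_km_k(x)\ge t_k\big(1-(1-c)b_kr_k-Lr_k-L\|x-x^k\|\big).$$

Since $\lambda_k-\lambda(x)\ge\delta_k$ and $\alpha_kt_k=r_k/b_k$, we deduce from (6) that

$$\langle x^{k+1}-x^k,x^{k+1}-x\rangle\le(1-c)r_k^2+\frac{L}{b_k}r_k\big(r_k+\|x-x^k\|\big).$$

Twice the left-hand side equals $\|x^{k+1}-x\|^2-\|x^k-x\|^2+r_k^2$. As $c\ge1/2$, we obtain

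$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+\frac{2L}{\beta_k}r_k\big(r_k+\|x-x^k\|\big). \tag{10}$$

Suppose that $\sum r_k=\infty$. Then $\beta_k\to\infty$ by (9). Put $\Gamma=\Gamma_{n+1}$ and $\omega=1/(4\Gamma)$, and choose $K$ such that $4L/\beta_k\le\omega^2$ for all $k\ge K$. Given $J>K$, define

$$z^k=x^k\ \ (K\le k\le J),\qquad z^{J+1}=\bar x,\qquad \Lambda_k=\sum_{j=K}^{k-1}\|z^{j+1}-z^j\|.$$

Let $K\le k<J$ and $k<m\le J+1$. Both $r_k$ and $\|z^m-z^k\|$ are at most $\Lambda_m-\Lambda_k$. So (10) with $x=z^m$ yields

$$\|z^{k+1}-z^m\|^2-\|z^k-z^m\|^2\le\omega^2r_k(\Lambda_m-\Lambda_k)\le\omega^2\big[(\Lambda_m-\Lambda_k)^2-(\Lambda_m-\Lambda_{k+1})^2\big].$$

Thus the points $Z^k=(z^k,\omega\Lambda_k)\in\mathbb R^{n+1}$, $K\le k\le J+1$, form a self-contracted sequence, the case $k=J$ being trivial. They all lie within distance $\|Z^K-Z^{J+1}\|$ of $Z^{J+1}$. Lemma 2.2 gives

$$\Lambda_{J+1}\le2\Gamma\big(\|x^K-\bar x\|+\omega\Lambda_{J+1}\big),$$

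that is, $\Lambda_{J+1}\le4\Gamma\|x^K-\bar x\|$. This bound is independent of $J$, a contradiction. Hence $\sum r_k<\infty$, and $\beta_k\le\beta_0+\sum_jr_j+4L$ by (8). □

The order of convergence depends on a local growth condition at a point $x^*\in X^*$, with exponent $\theta\ge1$:

$(H_\theta)$ there is $\kappa>0$ such that $F(x,\lambda^*)\ge\kappa\operatorname{dist}(x,X^*)^\theta$ for all $x\in X$ near $x^*$.

Assumption (H) of [15,16] implies $(H_2)$ at every solution. In the rest of this section, $C$ denotes constants independent of $k$.

**Theorem 2.2** *Assume $(L)$, and let $\{x^k\}$ be an infinite sequence generated by Algorithm 2.1.*

*(i) The sequence $\{\lambda_k\}$ converges to $\lambda^*$, finite or not.*

*(ii) If $X^*\ne\emptyset$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to x^*\in X^*$. For all large $k$,*

$$e_{k+1}\le C\,e_kd_k\qquad\text{and}\qquad r_k\le Cd_k. \tag{11}$$

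*In particular, $\{\lambda_k\}$ converges Q-superlinearly.*

*(iii) If moreover $(H_\theta)$ holds at $x^*$, then for all large $k$,*

$$\lambda_{k+1}-\lambda^*\le C(\lambda_k-\lambda^*)^{1+1/\theta},\qquad\|x^k-x^*\|\le C(\lambda_k-\lambda^*)^{1/\theta}.$$

*Proof* (i) Suppose that $\lim\lambda_k>\lambda^*$. Then Lemma 2.3 applies, so $\{x^k\}$ converges and $\{b_k\}$ is bounded. By Theorem 2.1 the limit is a solution, which contradicts $\lim\lambda_k>\lambda^*$.

(ii) Lemma 2.3 with $\bar x\in X^*$ and Theorem 2.1 give the finite length, the convergence to a solution, and the boundedness of $\{b_k\}$. Let $L'=\sup_j\max\{G_j-1,0\}/r_j\le L$. By (9), $\lim\beta_k>4L'$. For large $k$ we thus have

$$G_k\le1+\sigma_k/4,\qquad\text{where }\sigma_k=b_kr_k\in(0,1].$$

Apply (7) at a point of $X^*$ nearest to $x^k$. Using (8) and $c\ge1/2$, we get

$$e_k\Big(1-\frac{\sigma_k}2-Ld_k\Big)\le\delta_k\Big(1+\frac{\sigma_k}4\Big)(1-\sigma_k+b_kd_k)\le(e_k-e_{k+1})\Big(1-\frac{3\sigma_k}4+2b_kd_k\Big).$$

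The last factor is at least $1/4$. Rearranging gives

$$e_{k+1}+e_kb_kr_k\le4(L+2b_k)\,e_kd_k.$$

Since $e_k>0$ and $b_k\ge\beta_0$, both inequalities in (11) follow.

(iii) Because $f_i(x^k)\le\lambda_kg_i(x^k)$, we have for large $k$

$$\kappa d_k^\theta\le F(x^k,\lambda^*)\le e_k\max_ig_i(x^k)\le Ce_k. \tag{12}$$

Together with (11), this proves the first estimate. Eventually $e_{j+1}\le e_j/2$, and so $\|x^k-x^*\|\le\sum_{j\ge k}r_j\le C\sum_{j\ge k}e_j^{1/\theta}\le Ce_k^{1/\theta}$. □

For affine data on a polyhedron, $(H_1)$ follows from Hoffman's bound [11]. The values therefore converge quadratically for every solvable generalized linear fractional program, even if $X^*$ is unbounded.

Some rule for $\alpha_k$ is needed to obtain an order above one. For $\lambda(x)=x^2$ on $\mathbb R$, with denominator $1$, exact steps give $e_{k+1}=e_k/(1+2\alpha_k)^2$. The choice $\alpha_k=k+1$, admissible in [16], then has order one.

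In (4), the parameter $\alpha_k$ is determined together with the step. Under quadratic growth, and if convergence of the iterates is assumed as in [16], it can also be fixed before the step.

**Proposition 2.1** *Assume $(L)$. Consider an infinite sequence of strong steps with*

$$\alpha_{k+1}=1+\rho_k^{-1/2},\qquad\rho_k=\delta_k^2+\delta_kr_k+r_k^2/\alpha_k.$$

*If $x^k\to x^*\in X^*$ and $(H_2)$ holds at $x^*$, then $e_k=O(\exp(-a(3/2)^k))$ for some $a>0$.*

*Proof* For $x\in X^*$, inequalities (5), (6), (8) and $\delta_k\le e_k$ give

$$0\le e_{k+1}\le Le_k\big(r_k+\|x-x^k\|\big)+\alpha_k^{-1}\big[\tfrac12r_k^2+\langle x^{k+1}-x^k,x-x^{k+1}\rangle\big].$$

Taking $x$ nearest to $x^k$, we find $r_k^2/2\le r_kd_k+L\alpha_ke_k(r_k+d_k)$. Distinguishing the cases $r_k\le d_k$ and $r_k>d_k$, we deduce

$$r_k\le2d_k+4L\alpha_ke_k. \tag{13}$$

Taking $x$ nearest to $x^{k+1}$, we find

$$e_{k+1}\le2Le_kr_k+r_k^2/(2\alpha_k)+(Le_k+r_k/\alpha_k)\,d_{k+1}.$$

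Let $k$ be large. As in (12), $d_{k+1}\le Ce_{k+1}^{1/2}$. Young's inequality and $\alpha_k\ge1$ then give

$$e_{k+1}\le C(e_k^2+e_kr_k+r_k^2/\alpha_k)\le C\rho_k+C(2e_k+r_k)e_{k+1},$$

where we used $e_k=\delta_k+e_{k+1}$. Since $e_k,r_k\to0$, we obtain $e_{k+1}\le C\rho_k$. Moreover $\rho_k\to0$, because $r_k^2/\alpha_k\le t_k\le2\delta_kG_k$.

It follows that $\delta_{k+1}\le C\rho_k$ and, by (12) and (13), that $r_{k+1}\le C\rho_k^{1/2}$. Hence $\rho_{k+1}\le C\rho_k^{3/2}$, which proves the claim. □

## 3 Building balanced steps

An exact balanced step amounts to a single convex program. We set $-\log(-t)=+\infty$ for $t\ge0$.

**Proposition 3.1** *Let $x^k\in X_0\setminus X^*$ and $\beta>0$. The problem*

$$\min_{x\in X}\big\{-\log(-F^k(x))+\beta\|x-x^k\|\big\} \tag{14}$$

*has a solution, and every solution $x^{k+1}$ defines a strong step with $\varphi^k=F^k$ and $b_k=\beta$.*

*Proof* The objective is proper and lower semicontinuous. It is coercive because $F^k$ has an affine minorant. So a solution exists, and it satisfies $t_k=-F^k(x^{k+1})>0$ and $r_k>0$.

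Let $x\in X$ and $x_\tau=x^{k+1}+\tau(x-x^{k+1})$. Convexity gives $-F^k(x_\tau)\ge t_k-\tau(F^k(x)+t_k)$ for $\tau\in[0,1]$. Comparing the objective values at $x_\tau$ and $x^{k+1}$, dividing by $\tau$ and letting $\tau\downarrow0$, we obtain

$$\frac{F^k(x)+t_k}{t_k}+\frac\beta{r_k}\langle x^{k+1}-x^k,x-x^{k+1}\rangle\ge0.$$

This is the optimality condition of $(AP_k)$ for $\varphi^k=F^k$ and $\alpha_k=r_k/(\beta t_k)$. Inequality (2) is trivial. □

For an inexact step we use cutting planes, under the following hypothesis.

**Assumption:** A subgradient $s(y)$ of $F^k$ can be computed at every $y\in X$, and $s$ is bounded on bounded sets.

**Algorithm 3.1** Let $x^k\in X_0$ and $\beta>0$. Put $y_0=x^k$ and $j=1$.

*Step 1.* Form $\varphi_j=\max_{0\le l<j}\{F^k(y_l)+\langle s(y_l),\cdot-y_l\rangle\}$. If $x^k$ minimizes $\varphi_j$ on $X$, stop: $x^k\in X^*$.

*Step 2.* Find $\alpha>0$ such that the solution $y_j$ of $(AP_k)$, with model $\varphi_j$ and parameter $\alpha$, satisfies (4).

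*Step 3.* If $y_j$ also satisfies (2), stop with $x^{k+1}=y_j$ and $\alpha_k=\alpha$. Otherwise replace $j$ by $j+1$ and return to Step 1.

The conclusion in Step 1 is valid because $\varphi_j\le F^k$ and $\varphi_j(x^k)=0$. Step 2 needs no new evaluation of the data, and it involves only quadratic programs when $X$ is a polyhedron.

**Theorem 3.1** *Under the above assumption, Step 2 can be completed with finitely many trial values of $\alpha$. If $x^k\notin X^*$, Algorithm 3.1 stops after finitely many iterations with a $\beta$-balanced strong step.*

*Proof* Fix $j$, and let $r(\alpha)$, $t(\alpha)$, $b(\alpha)$ be the quantities in (4) for the model $\varphi_j$. They are positive, since $x^k$ does not minimize $\varphi_j$. By standard properties of the proximal map, they are continuous and $t$ is nondecreasing. From $r^2/\alpha\le t\le\|s(x^k)\|r$ we get

$$\frac1{\alpha\|s(x^k)\|}\le b(\alpha)\le\frac1{\sqrt{\alpha\,t(\alpha)}}.$$

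So halving and doubling $\alpha$ produces either an acceptable value, or an interval with $b>2\beta$ at one end and $b<\beta$ at the other. Bisection of this interval terminates by continuity.

Now let $F^k(\bar x)<0$, and denote by $\bar r_j,\bar t_j,\bar\alpha_j$ the quantities accepted in Step 2. Inequality (3) does not depend on (2). It gives $\bar r_j\le1/\beta$ and

$$\bar t_j\ge\underline t:=\frac{-F^k(\bar x)}{1+2\beta\|\bar x-x^k\|}>0.$$

Let $M$ bound $\|s\|$ on the points of $X$ within distance $1/\beta$ of $x^k$. Then $\bar t_j\le M\bar r_j$. If (2) fails at $y_j$, we have for every $l<j$

$$2M\|y_j-y_l\|\ge F^k(y_j)-\varphi_j(y_j)>(1-c)\frac{\bar r_j^2}{\bar\alpha_j}\ge(1-c)\beta\bar r_j\bar t_j\ge\frac{(1-c)\beta\underline t^2}{M}.$$

The rejected points are thus bounded and uniformly separated. As in Kelley's argument [12], there are only finitely many of them. □

## 4 A lower bound on the order

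One might hope to raise the order by extrapolating the parameter $\lambda$, by choosing other weights, or by using another regularization. The next definition allows all of these.

**Definition 4.1** A *subproblem* is a triple $(\mu,w,\Phi)$. Here $\mu\in\mathbb R$, $w>0$, and $\Phi:\mathbb R\times X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, with $\Phi(t,x)<\Phi(t',x)$ whenever $t<t'$ and $\Phi(t',x)<\infty$. Its *answer* is the set of minimizers of

$$x\mapsto\Phi\big(F(x,w,\mu),x\big)$$

on $X$, together with the germs of the $f_i$ at these points. The set is taken to be empty if the function is identically $+\infty$.

A *Dinkelbach-type method* is a deterministic procedure that knows $X$, the $g_i$ and $\theta$, and selects each subproblem from the previous answers. After $k$ answers it proposes a point $\hat x^k\in X$ and a value $\hat\lambda_k$.

The germs contain all local information, such as values and subgradients. The choice $\Phi=t$ gives the subproblems of [6,7], and $\Phi=t+\|x-z\|^2/(2\alpha)$ gives the exact versions of those of [10,15,16]. Problem (14), trust regions and evaluation at a prescribed point are also included.

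**Theorem 4.1** *Let $\theta\ge1$, $X=[-\frac12,\frac12]^2$, $g_1(u,v)=1+u$ and $g_2(u,v)=1-u$. There is a constant $C_\theta$ with the following property. For every Dinkelbach-type method there are convex $C_\theta$-Lipschitz functions $f_1,f_2$ on $X$ such that $(P)$ has a unique solution $x^*$,*

$$F(x,\lambda^*)\ge2^{-1-\theta/2}\|x-x^*\|^\theta\qquad\forall x\in X, \tag{15}$$

*and, for all $k\ge0$,*

$$\min\big\{\lambda(\hat x^k)-\lambda^*,\ \|\hat x^k-x^*\|,\ |\hat\lambda_k-\lambda^*|\big\}\ge\exp\big(-C_\theta(1+1/\theta)^k\big). \tag{16}$$

The idea is as follows. Suppose that the solution is known up to $D$ and the optimal value up to $D^\theta$. We can place them so that, near the solution, one of the two terms of the next subproblem is inactive, with a margin of about $D^{\theta+1}$. Within this margin there is room to hide a new solution, which is then known only up to $D^{1+1/\theta}$.

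For $x=(u,v)$ put $N(x)=|u|^\theta+|v|$. A *configuration* is a list $\pi=(\bar x,\ell,a_1,a_2,\varepsilon,D)$, with $\bar x=(\bar u,\bar v)$, such that

$$0<\varepsilon\le1,\qquad0<D\le\tfrac12,\qquad\max\{|a_1-1|,|a_2+1|\}\le\tfrac12(1-\varepsilon),$$

and whose *cell* $R=\{x\in\mathbb R^2\mid N(x-\bar x)\le D^\theta\}$ lies in $X$. Its *pieces* are the convex functions

$$\psi_i(x)=\ell g_i(x)+a_i(v-\bar v)+|u-\bar u|^\theta+\varepsilon N(x-\bar x),\qquad i=1,2.$$

We attach to it the numbers

$$\eta=\frac{\varepsilon}{4000\,\theta},\qquad h=\frac{\eta D}2,\qquad H=\eta D^\theta,\qquad V=4hH,\qquad D'=\eta^2D^{1+1/\theta}.$$

They satisfy

$$V\le\frac H{4000},\qquad(D')^\theta\le\frac V2,\qquad D'\le2\eta h\le\frac h2,\qquad(1+\eta)^\theta\le2. \tag{17}$$

We also use freely that $|a_i|\le3/2$, and that $1/2\le g_i\le3/2$ on $X$.

**Lemma 4.1** *Let a configuration $\pi$, a vector $w>0$ and real numbers $\mu,\hat u,\hat\lambda$ be given. There are two configurations*

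$$\pi^\pm=(x^\pm,\ell^\pm,a_1\pm\varepsilon/4,a_2\pm\varepsilon/4,\varepsilon/16,D'),$$

*with cells $R^\pm$ and pieces $\psi_i^\pm$, that have the following properties, where $S=R^+\cup R^-$.*

*(a) $0\le\ell^\pm-\ell\le501H$ and $|\ell^\pm-\hat\lambda|\ge99H$. Moreover $|u-\hat u|\ge h/2$ on $S$.*

*(b) $S\subseteq R$. For both signs and both $i$, $\psi_i^\pm\ge\psi_i$ on $S$ and $\psi_i^\pm\le\psi_i$ on $X\setminus R$.*

*(c) The functions $Q^\pm=\max_i(\psi_i^\pm-\mu g_i)/w_i$ satisfy $Q^+>Q^-$ on $R^+$ and $Q^->Q^+$ on $R^-$.*

*Proof* Put $y_i=w_i^{-1}/(w_1^{-1}+w_2^{-1})$, so that $y_1g_1-y_2g_2=y_1-y_2+u$. Choose

$$u'\in\{\bar u-2h,\ \bar u,\ \bar u+2h\},\qquad\ell'\in\{\ell+100H,\ \ell+300H,\ \ell+500H\}$$

such that

$$|y_1-y_2+u'|\ge h,\quad|u'-\hat u|\ge h,\quad|\ell'-\mu|\ge100H,\quad|\ell'-\hat\lambda|\ge100H. \tag{18}$$

This is possible because each requirement excludes at most one of three candidates. Let $j=1$ if $(\ell'-\mu)(y_1-y_2+u')>0$, and $j=2$ otherwise. Since $(u',\bar v)\in R$, the number $\gamma=g_j(u',\bar v)$ is at least $1/2$. Define

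$$v^\pm=\bar v\pm V,\qquad x^\pm=(u',v^\pm),\qquad\ell^\pm=\ell'\pm a_jV/\gamma.$$

(a) We have $|\ell^\pm-\ell'|\le3V\le H$, and $|u-u'|\le D'\le h/2$ on $S$. So (a) follows from (18).

(b) Let $x\in S$. By (17), $|u-u'|^\theta\le V/2$, $|v-\bar v|\le3V/2$, and $|v-v^\pm|\le5V/2$ for both signs. Also $|u-\bar u|\le(1+\eta)\eta D$, whence

$$|u-\bar u|^\theta\le2H,\qquad N(x-\bar x)\le3H\le D^\theta.$$

Thus $S\subseteq R\subseteq X$. As $\frac12(1-\varepsilon)+\frac\varepsilon4\le\frac12(1-\frac\varepsilon{16})$, both $\pi^\pm$ are configurations. Estimating term by term, we get for both signs and both $i$

$$|\psi_i^\pm-\ell'g_i|\le\Big(\frac92+\frac{15}4+\frac12+\frac3{16}\Big)V<9V\qquad\text{on }S. \tag{19}$$

Hence, on $S$,

$$\psi_i^\pm\ge\ell g_i+50H-9V\ge\ell g_i+\tfrac94V+5H\ge\psi_i.$$

Next let $x\in X\setminus R$ and $\nu=N(x-\bar x)>D^\theta$. Then $H\le\eta\nu$, $|u-\bar u|\le\nu^{1/\theta}$ and $|u'-\bar u|\le\eta\nu^{1/\theta}$. The mean value theorem and (17) give

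$$|u-u'|^\theta\le|u-\bar u|^\theta+2\theta\eta\nu.$$

Consequently $|v-v^\pm|\le N(x-x^\pm)\le\nu+2\theta\eta\nu+V\le2\nu$, and

$$\psi_i^\pm(x)-\psi_i(x)\le752H+\tfrac32V+2\theta\eta\nu+\Big(\frac\varepsilon4+\frac\varepsilon{16}\Big)2\nu-\varepsilon\nu\le\Big[(753+2\theta)\eta-\frac{3\varepsilon}8\Big]\nu<0.$$

(c) On $S$, the quantity $(\ell'-\mu)(y_1-y_2+u)$ has the same sign as at $u'$. Its modulus is at least $50Hh=12.5V$. By (19), it differs from

$$y_1(\psi_1^\pm-\mu g_1)-y_2(\psi_2^\pm-\mu g_2)$$

by less than $9V$. So the index $j$ attains the maximum in both $Q^+$ and $Q^-$ throughout $S$. There we have

$$w_j(Q^+-Q^-)=\psi_j^+-\psi_j^-=\frac\varepsilon2(v-\bar v)+\frac\varepsilon{16}\big(|v-v^+|-|v-v^-|\big)+2a_jV\Big(\frac{g_j(x)}\gamma-1\Big).$$

The second term has modulus at most $\varepsilon V/8$, and the third at most $6VD'<\varepsilon V/8$. The first is at least $\varepsilon V/4$ on $R^+$ and at most $-\varepsilon V/4$ on $R^-$. This proves (c). □

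*Proof of Theorem 4.1* We construct configurations $\pi_k$, starting from $\pi_0=(0,0,1,-1,1,\frac12)$. All objects attached to $\pi_k$ carry the index $k$. Put $f_i^k=\max_{m\le k}\psi_i^m$. Call a pair $(f_1,f_2)$ of continuous functions *$k$-compatible* if $f_i\ge f_i^k$ on $X$ and $f_i=f_i^k$ on $X\setminus R_k$. We maintain two properties, both trivial for $k=0$:

1. $f_i^k=\psi_i^k$ on $R_k$.
2. The method receives the same first $k$ answers for all $k$-compatible numerators.

By property 2, the outputs $\hat x^k=(\hat u_k,\hat v_k)$ and $\hat\lambda_k$ and the next subproblem $(\mu,w,\Phi)$ are determined. Apply Lemma 4.1 to $\pi_k$ and these data, and put $f_i^\pm=\max\{f_i^k,\psi_i^\pm\}$. By (b), both pairs are $k$-compatible, and $f_i^\pm=\psi_i^\pm$ on $S$.

Let $A^\pm$ be the set of minimizers of the subproblem for the numerators $f^\pm$, and let $\phi^\pm$ be its optimal value. If $x\in A^+\cap R^+$, then (c) gives

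$$\phi^-\le\Phi(Q^-(x),x)<\Phi(Q^+(x),x)=\phi^+.$$

Likewise, $A^-\cap R^-\ne\emptyset$ implies $\phi^+<\phi^-$. So one of the two intersections is empty. We take the corresponding configuration as $\pi_{k+1}$ and call $A$ the corresponding set of minimizers. Property 1 is preserved.

A $(k+1)$-compatible pair is $k$-compatible, and it coincides with $f^{k+1}$ near each point of $A$, because $R_{k+1}$ is closed. Replacing $f^{k+1}$ by such a pair leaves the objective of the subproblem unchanged on $A$ and does not decrease it elsewhere. If $A\neq\emptyset$, the answer is therefore unchanged. If $A=\emptyset$, the objective is identically $+\infty$ by compactness and lower semicontinuity, and it remains so. This proves property 2 for $k+1$.

Now set $f_i=\sup_k\psi_i^k$. The cells shrink to a point $x^*=(u^*,v^*)$, and $\varepsilon_k=16^{-k}$. The slopes converge to limits $a_1^*\ge1/2$ and $a_2^*\le-1/2$. By (17), $H_{k+1}\le H_k/8000$. Hence, by (a), $\ell_k$ increases to a limit $\ell^*\le1$, and $\ell^*-\ell_{k+1}\le H_k$.

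The $f_i$ are thus convex and Lipschitz on $X$, with a constant depending only on $\theta$. They are $k$-compatible for every $k$. Property 1 gives $f_i(x^*)=\lim_k\psi_i^k(x^*)=\ell^*g_i(x^*)$. Letting $k\to\infty$ in $f_i\ge\psi_i^k$, we obtain

$$F(x,\ell^*)\ge|u-u^*|^\theta+\tfrac12|v-v^*|\qquad\forall x\in X. \tag{20}$$

So $\lambda^*=\ell^*$ and $X^*=\{x^*\}$. Since $|v-v^*|\le1$, (20) implies (15).

As $x^*\in R_{k+1}$, statement (a) and (20) yield

$$\|\hat x^k-x^*\|\ge\frac{h_k}2,\qquad\lambda(\hat x^k)-\lambda^*\ge\frac23\Big(\frac{h_k}2\Big)^\theta,\qquad|\hat\lambda_k-\lambda^*|\ge98H_k.$$

Finally, put $q=1+1/\theta$. Then $\log(1/\eta_k)=O(k+1)$ and

$$\log(1/D_{k+1})=q\log(1/D_k)+2\log(1/\eta_k).$$

Because $\sum_k(k+1)q^{-k}<\infty$, it follows that $\log(1/D_k)=O(q^k)$, with a constant depending only on $\theta$. This gives (16). □

The problems of Theorem 4.1 satisfy all the assumptions of Theorem 2.2. On every solvable problem satisfying $(L)$, and $(H_\theta)$ at its solutions, Algorithm 2.1 reaches $e_k\le\epsilon$ within

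$$\frac{\log\log(1/\epsilon)}{\log(1+1/\theta)}+O(1)$$

steps as $\epsilon\to0$, where the constant depends on the problem and the run. On some such problem, any given Dinkelbach-type method needs this many subproblems, up to an additive constant.

The second ratio is essential. For $p=1$, under $(L)$ and near a solution where $(H_2)$ holds, an exact Dinkelbach step satisfies $\kappa d_{k+1}^2\le e_{k+1}g_1(x^{k+1})\le Ce_kd_{k+1}$. This is seen by comparing $x^{k+1}$ with its nearest solution, and it gives $e_{k+1}=O(e_k^2)$.

## 5 Conclusions and perspectives

Balancing the proximal parameter against the predicted decrease makes the inexact method of [16] superlinear on every solvable problem with convex subproblems and denominators satisfying $(L)$. Under growth with exponent $\theta$, the same algorithm has order at least $1+1/\theta$. No method covered by Definition 4.1 guarantees more.

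These results count outer steps, as do those of [16]. For the inner bundle loop we have proved only finite termination, and we report no numerical tests. The total number of quadratic programs, and the savings obtainable by keeping cuts between outer steps, remain to be studied.

The numerators in Theorem 4.1 are nonsmooth, so there is no conflict with [4]. We do not know the optimal order for smooth data under quadratic growth alone. The lower bound also leaves aside randomized methods, and dual methods whose subproblems aggregate the ratios.
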